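# Between the peaks in the spectral tail of the sparse random Laplacian

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the upper spectral tail of the unweighted Laplacian on an infinitely large Erdős–Rényi graph with fixed mean degree $c$. Single vertices of large degree produce a peak near each large integer $n$, and we ask what lies between the peaks. We prove that these states come from clusters of adjacent hubs, selected by a problem of Diophantine approximation. For a generic window of fixed width we find the exact asymptotics of the number of states and of a finite-resolution inverse participation ratio, which tends to $3/5$ near the golden mean. For $c>1$ and almost every $\theta\in(0,1)$, the density of states at $n+\theta$ is $\exp[-(1+o(1))\,n\log n\,\log_2\log n]$, and the cavity inverse participation ratio stays bounded away from one.

## I. Introduction

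The Laplacian of a sparse random graph has been a basic model of diffusion with geometric disorder since the work of Bray and Rodgers [1]. Far from the bulk, its density of states (DOS) breaks up into regularly spaced peaks. Biroli and Monasson [2] traced each peak to vertices of one atypical degree, and described the peaks by a single defect approximation (see also [3,4]). They remarked that further iterations of this approximation would reveal a finer structure.

Metz, Neri and Bollé [5] used the cavity method to compute the inverse participation ratio (IPR) $P(\lambda)$ at infinite size. For equal edge weights they inferred from their numerical solution that $P(\lambda)\to1$ as $\lambda\to\infty$, so that the states in the tail occupy one site.

A vertex of degree $d$ in typical surroundings has its eigenvalue at $d+1+O(1/d)$. The peaks therefore become narrow, and most large values of $\lambda$ lie on none of them. This suggests a question that does not seem to have been asked. *Which states have their eigenvalues between the peaks, how many are there, and do they also occupy one site?*

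The rigorous results that we know do not reach this regime. The limiting spectral measure is characterized in [6], and its Lifshitz tail at zero is studied in [7]. For the adjacency matrix, the extreme eigenvalues are generated by individual hubs [8,9], and every totally real algebraic integer is an atom of the limiting measure [10]. For $c>1$ that measure has a continuous part [11], and Bordiga, Cipolloni and Salvi [12] recently proved that its density is positive almost everywhere.

Here we answer the question by showing that $k$ adjacent hubs behave like a tree on $k$ vertices with an integer potential. Near a large integer $n$, each hub costs a probability of about $e^{-n\log n}$. The spectrum at $n+\theta$ is thus governed by the smallest such tree with an eigenvalue close enough to $\theta$. For $c>1$ and almost every $\theta$, this tree has $\log_2\log n+O(1)$ vertices, and $P(n+\theta)$ does not tend to one. The approximation problem resembles the greedy expansion in Egyptian fractions [13,14], where each new term roughly squares the error.

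Section II introduces the quantities that we compute. The theorems are stated in section III and discussed in section IV. Appendices A to D develop the tools, Theorem 1 is proved in appendix C, and Theorems 2 and 3 are proved in appendix E.

## II. The general setting

### A. Spectral quantities

Let $L_N$ be the Laplacian of the Erdős–Rényi graph with $N$ vertices and edge probability $c/N$. The matrix with fixed weights in [5] is $L_N/c$. We always take $N\to\infty$ first. The graph then converges locally to the Galton–Watson tree with root $o$ and offspring law $p_j=e^{-c}c^j/j!$.

On this tree,
$$(L\psi)(x)=d_x\psi(x)-\sum_{y\sim x}\psi(y),$$
where $d_x$ is the degree of $x$. This operator is essentially self-adjoint on finitely supported functions, as it is on every locally finite graph [15]. Let $\mu_x$ be its spectral measure at the basis vector $e_x$. The limiting eigenvalue distribution of $L_N$ is $\mu=\mathbb E\mu_o$ [6].

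Write $z=\lambda-i\epsilon$ and $G(z)=\int\mu_o(dt)/(z-t)$. The DOS and the IPR, as given by eqs. (7) and (8) of [5], are
$$\rho(\lambda)=\lim_{\epsilon\to0^+}\frac1\pi\,\mathbb E\operatorname{Im}G(z),\qquad P(\lambda)=\frac1{\pi\rho(\lambda)}\lim_{\epsilon\to0^+}\epsilon\,\mathbb E|G(z)|^2. \tag{1}$$
Both limits exist for almost every $\lambda$ (appendix A), and $\rho$ is the density of the absolutely continuous part of $\mu$.

For an interval $J$ we also use the *finite-resolution IPR*
$$\bar P(J)=\frac{\mathbb E[\mu_o(J)^2]}{\mu(J)}. \tag{2}$$
If $\mu(\partial J)=0$, this is the limit of $\sum_i\Pi_{ii}^2/\operatorname{tr}\Pi$, where $\Pi=1_J(L_N)$. That ratio is well defined in the presence of degenerate states. It bounds from above the mean of $\|\psi\|_4^4$ over any orthonormal eigenbasis of the window.

### B. The cavity equations

For a rooted tree with Green function $G$ at the root, put $Y=z-1/G$. The Schur complement formula gives [5,6]
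$$Y=\sum_jX_j,\qquad X=1+\frac1{z-1-Y}=\frac1{1-G}. \tag{3}$$
The second equation defines the *value* $X$ of a rooted tree, and the $X_j$ are the values of the subtrees of the children of the root.

### C. Patterns

A *pattern* on $k$ vertices is a matrix
$$M=\operatorname{diag}(a_1,\dots,a_k)-A,$$
where the potentials $a_i$ are integers and $A$ is the adjacency matrix of a forest on $\{1,\dots,k\}$. Let $\Sigma_k$ be the set of eigenvalues of patterns with at most $k$ vertices. Thus $\Sigma_0=\emptyset$, $\Sigma_1=\mathbb Z$, and
$$\Sigma_2=\mathbb Z\pm\left\{\tfrac12\big(\sqrt{m^2+4}-m\big):m=0,1,2,\dots\right\}. \tag{4}$$
Each $\Sigma_k$ is closed and countable. Their union is dense. Indeed, Salez proved that every totally real algebraic integer is an eigenvalue of a tree [10].

Define
$$\delta_k(\theta)=\operatorname{dist}(\theta,\Sigma_k),\qquad \beta(\theta)=\lim_{k\to\infty}2^{-k}\log\frac1{\delta_k(\theta)}. \tag{5}$$
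Appendix B shows that this limit exists, is bounded below by a positive absolute constant, and is finite for almost every $\theta$.

## III. Results

Throughout, $c$ is fixed and $n\to\infty$ through the integers.

### A. Windows of fixed width

Let $I$ be a bounded interval of positive length whose endpoints are not algebraic integers. Let $k$ be the least integer with $I\cap\Sigma_k\ne\emptyset$.

By Lemma 2 below, only finitely many patterns on $\{1,\dots,k\}$ have an eigenvalue in $I$. Each such pattern $M$ has exactly one, with unit eigenvector $f_M$. Let $t_*$ be the smallest trace of these patterns, and let $\mathcal M_*$ be the set of those with trace $t_*$.

**Theorem 1.** *For every $c>0$ and every such interval $I$,*
$$\mu(n+I)\sim\frac{|\mathcal M_*|}{k!}\,c^{k-1}p_n^{\,k}\Big(\frac cn\Big)^{t_*-3k+2},\qquad \bar P(n+I)\to\frac1{|\mathcal M_*|}\sum_{M\in\mathcal M_*}\|f_M\|_4^4 .$$
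*In particular, $-\log\mu(n+I)\sim k\,n\log n$.*

For $I=(-\frac12,\frac12)$ the theorem gives $\mu(n+I)\sim p_{n-1}$ and $\bar P(n+I)\to1$. This is the single defect picture of [2,5].

For $I=(0.6,0.65)$, eq. (4) leaves only an edge with potentials $0$ and $-1$, whose eigenvalue in $I$ is $(\sqrt5-1)/2$. Hence
$$\mu(n+I)\sim c\,p_{n-2}\,p_{n-3},\qquad \bar P(n+I)\to\tfrac35 .$$

The window $(0.42,0.58)$ misses $\Sigma_2$ but contains $2\cos(3\pi/7)\in\Sigma_3$, so it requires three hubs. More generally, each totally real algebraic integer carries a secondary peak, whose exponent is the size of the smallest pattern that produces it.

### B. Typical eigenvalues

When the window shrinks around a typical point, the exponent in Theorem 1 diverges. The number of hubs needed at $n+\theta$ is nevertheless finite, because the surroundings of a cluster can move its eigenvalue by about $1/n$ at a smaller cost than that of a hub. By (5), this precision is reached when $k$ exceeds
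$$\tau_n(\theta)=\log_2\frac{\log n}{\beta(\theta)}.$$

**Theorem 2.** *Let $c>1$. For almost every $\theta\in(0,1)$, every $\eta>0$ and all sufficiently large $n$,*
$$\lceil\tau_n-\eta\rceil-\eta\ \le\ -\frac{\log\rho(n+\theta)}{n\log n}\ \le\ \lceil\tau_n+\eta\rceil+\eta .$$
*In particular, $-\log\rho(n+\theta)\sim n\log n\,\log_2\log n$.*

The exponent is thus a staircase. It equals $\lceil\tau_n\rceil+o(1)$ while $\tau_n$ stays away from the integers, and it rises by one each time $n$ is squared. The function $\tau_n$ does not involve $c$. The assumption $c>1$ is necessary, since otherwise the tree is finite and $\rho=0$ almost everywhere.

A state could need many hubs to fix its eigenvalue and still put almost all its weight on one of them. The next theorem shows that such states do not dominate.

**Theorem 3.** *Let $c>1$. For almost every $\theta\in(0,1)$,*
$$\limsup_{n\to\infty}P(n+\theta)<1 .$$

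## IV. Conclusion

The limit $P(\lambda)\to1$ proposed in [5] has two readings, with different answers. Most *states* in the tail belong to the main peaks, where the finite-resolution IPR tends to one. Along $n+\theta$, for $c>1$ and almost every $\theta$, the limit fails. There the DOS is smaller than every fixed power of the weight of the nearest peak, and the number of hubs diverges.

These results are asymptotic at fixed $c$, and they say nothing quantitative about the range of $\lambda$ plotted in [5]. We have not proved a positive lower bound on $P(n+\theta)$, or that $\bar P$ agrees asymptotically with the mean IPR of individual eigenvectors. Both would require control of tunnelling between distant clusters. We expect $P(n+\theta)$ to converge, for almost every $\theta$, to a limit determined by the best approximating patterns.

## Appendix A: The IPR and the atoms of the spectral measure

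In the appendices, $C$ denotes a constant that depends at most on $c$ and may change from line to line. For a finite measure $\alpha$, we write $\alpha'$ for the density of its absolutely continuous part. Define
$$\nu=\mathbb E\sum_t\mu_o(\{t\})^2\,\delta_t .$$

**Lemma 1.** *For almost every $\lambda$, $\frac\epsilon\pi\mathbb E|G(z)|^2\to\nu'(\lambda)$. Hence $P=\nu'/\rho$ almost everywhere on $\{\rho>0\}$.*

*Proof.* By Fatou's theorem, the Poisson integral of a finite measure $\alpha$ tends to $\alpha'$ almost everywhere. Fix $\delta>0$ and split
$$\frac\epsilon\pi\,\mathbb E|G|^2=\frac\epsilon\pi\,\mathbb E\iint\frac{\mu_o(ds)\,\mu_o(dt)}{(z-s)(\bar z-t)}$$
according to the size of $|s-t|$.

The part $s=t$ is the Poisson integral of $\nu$.

If $|s-t|>\delta$, one factor in the denominator has modulus at least $\delta/2$. By Cauchy–Schwarz, this part is at most $C\delta^{-1}(\epsilon\,\mathbb E\operatorname{Im}G)^{1/2}$, which tends to zero almost everywhere.

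By $2ab\le a^2+b^2$, the remaining part is bounded by the Poisson integral of
$$\nu_\delta(ds)=\mathbb E\big[\mu_o(ds)\,\mu_o\{t:0<|t-s|\le\delta\}\big].$$
As $\delta\downarrow0$ these measures decrease to zero, and so do their densities almost everywhere. ∎

## Appendix B: Approximation by eigenvalues of patterns

### 1. Compactness and the greedy step

**Lemma 2.** *Each $\Sigma_k$ is closed. Let $I$ and $k$ be as in section III A, and let $\mathcal M$ be the set of patterns on $\{1,\dots,k\}$ with an eigenvalue in $I$. Then $\mathcal M$ is finite, and each of its members is a tree with exactly one eigenvalue in $I$, counted with multiplicity. The spectra of all other patterns with at most $k$ vertices stay a fixed positive distance from $I$.*

*Proof.* Take a sequence of distinct patterns with at most $k$ vertices, and eigenvalues of them that converge to $t$. Along a subsequence the forest is fixed, the unit eigenvectors converge, and each potential is either constant or divergent. At least one potential diverges.

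By the eigenvalue equation, the limiting vector vanishes at the divergent vertices and is an eigenvector of the remaining pattern. Thus $t\in\Sigma_{k-1}$. This proves closedness. Since $\bar I\cap\Sigma_{k-1}=\emptyset$ and $\partial I\cap\Sigma_k=\emptyset$, it also proves finiteness and the last assertion.

A disconnected member of $\mathcal M$ would put a point of $\Sigma_{k-1}$ in $I$. By interlacing, so would a member with two eigenvalues in $I$. ∎

**Lemma 3.** *For every $\theta$ and $k\ge1$, $\delta_{k+1}\le2k\delta_k^2$. The limit $\beta(\theta)$ exists in $[\beta_0,\infty]$, where $\beta_0>0$ is an absolute constant.*

*Proof.* Write $\delta=\delta_k$. We may assume $0<2k\delta<1$. Take a pattern $M$ with at most $k$ vertices and an eigenvalue at distance $\delta$ from $\theta$. Its unit eigenvector has $f_v^2\ge1/k$ at some vertex $v$.

On $|x-\theta|<\delta$, the function $x-(x-M)^{-1}_{vv}$ has no pole, and its derivative is at least $1/(4k\delta^2)$. It therefore takes an integer value $a$ at some $x$ with $|x-\theta|\le2k\delta^2$. Attaching to $v$ a new vertex of potential $a$ gives a pattern with eigenvalue $x$.

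It follows that $4(k+1)\delta_{k+1}\le(4k\delta_k)^2$, so $-2^{-k}\log(4k\delta_k)$ is nondecreasing in $k$. Finally, (4) gives $\delta_2\le\frac32-\sqrt2<\frac18$. ∎

### 2. A Diophantine bound

For $D\ge1$ and a pattern $M$ on $k$ vertices, put
$$F(M)=D+\sum_{i=1}^k\log\Big[(i+1)^2(|a_i|+3)\log^2(|a_i|+3)\Big].$$
Let $\Theta_D$ be the set of $\theta\in[0,1]$ such that $\operatorname{dist}(\theta,\operatorname{spec}M)\ge e^{-F(M)}$ for every pattern $M$.

There are at most $(k+1)^k$ forests on $k$ labelled vertices. Summing over the potentials, the complement of $\Theta_D$ has measure at most
$$e^{-D}\sum_k\frac{2k(k+1)^kC^k}{((k+1)!)^2}\le Ce^{-D}.$$
So almost every $\theta$ lies in some $\Theta_D$.

Label the vertices of $M$ so that $|a_1|\le\dots\le|a_k|$. Let $M_j$ be the restriction of $M$ to the first $j$ vertices, and put $F_j=F(M_j)$ and $F_0=D$.

**Lemma 4.** *For $\theta\in\Theta_D$ and $0\le j\le k$,*
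$$-\log\operatorname{dist}(\theta,\operatorname{spec}M)\le C\,2^{k-j}(F_j+j^2).$$
*In particular, taking $j=0$, we have $\beta\le CD$ on $\Theta_D$.*

*Proof.* Call $j$ *final* if $|a_i-\theta|\ge64i^5e^{F_j}$ for all $i>j$. The index $k$ is final.

Suppose first that $j$ is final. Put $Q=(M_j-\theta)\oplus\operatorname{diag}(a_i-\theta)_{i>j}$, so that $|Q|\ge e^{-F_j}$. The matrix $M-\theta-Q$ is a sum over $i>j$ of stars, the $i$-th of which joins $i$ to its neighbours with smaller labels. Hence
$$\big\||Q|^{-1/2}(M-\theta-Q)|Q|^{-1/2}\big\|\le\sum_{i>j}2\Big(\frac{i\,e^{F_j}}{|a_i-\theta|}\Big)^{1/2}\le\sum_{i\ge1}\frac1{4i^2}<\frac12 .$$
This gives
$$\operatorname{dist}(\theta,\operatorname{spec}M)\ge\tfrac12e^{-F_j}. \tag{B1}$$

If $j$ is not final, some $i>j$ has $|a_i|+3\le68i^5e^{F_j}$. We use the ordering of the potentials and the inequality $2\log x\le x/i^2+2\log(2i^2)$. They show that each of the $i-j$ terms of $F_i-F_j$ is at most $(1+i^{-2})F_j+Ci$. Since $1+i-j\le2^{i-j}$,
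$$2^{-i}F_i\le(1+i^{-2})\,2^{-j}F_j+Ci^22^{-i}.$$

Repeat this step until a final index $j'\le k$ is reached. Then $2^{-j'}F_{j'}\le C2^{-j}(F_j+j^2)$, and (B1) at $j'$ proves the lemma. ∎

**Lemma 5.** *For $D\ge1$ and $b>0$ there is $\zeta\in(0,\frac12)$ with the following property. If $\theta\in\Theta_D$, $M$ is a pattern on $k$ vertices, $\|f\|\le1$ and*
$$\|(M-\theta)f\|\le\min\big(\zeta,e^{-b2^k}\big),$$
*then $\max_vf_v^2\le1-\zeta$.*

*Proof.* Suppose $f_v^2>1-\zeta$. Then $\operatorname{dist}(\theta,\operatorname{spec}M)\le\sqrt2\,e^{-b2^k}$, and Lemma 4 gives $b2^j-1\le C(F_j+j^2)$ for every $j\le k$. On the other hand,
$$F_j\le D+j\big[2\log(j+1)+3\log(|a_j|+3)\big].$$
Thus $|a_j-\theta|\ge4^j$ whenever $j\ge j_0$, for some $j_0=j_0(D,b)\ge1$.

Fix $r\ge j_0$. Row $j$ of $(M-\theta)f$ gives $|a_j-\theta||f_j|\le\|f\|_1+1$, so
$$\sum_{j>r}|f_j|\le4^{-r}(\|f\|_1+1).$$
The first $r$ entries contribute at most $\sqrt r$ to $\|f\|_1$, and hence $\|f\|_1+1\le3\sqrt r$. Row $v$ now gives
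$$\operatorname{dist}(\theta,\mathbb Z)/\sqrt2\le\zeta+\sum_{j\ne v}|f_j|\le\zeta+\sqrt{r\zeta}+3\sqrt r\,4^{-r}.$$
The left side is at least $e^{-D}/C$. Choosing $r$ large and then $\zeta$ small gives a contradiction. ∎

## Appendix C: Reduction to clusters of hubs

We use two standard properties of the Poisson tree.

The first is the *mass transport principle* [16]. For every nonnegative isomorphism-invariant function $g$ of the tree and two of its vertices, $\mathbb E\sum_xg(o,x)=\mathbb E\sum_xg(x,o)$.

The second follows from the factorial moments of the Poisson law. Take a tree on $\{1,\dots,j\}$ with degrees $h_u$. The expected number of its embeddings that send a given vertex to $o$, and each $u$ to a vertex of prescribed degree $d_u$, is
$$c^{j-1}\prod_up_{d_u-h_u}. \tag{C1}$$
Under the measure that counts these embeddings, the subtrees hanging from the image are independent Poisson trees.

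### 1. The effective equation

Let $n$ be large, and put $\ell=\log n$ and $W_n=[n-n^{2/3},n+n^{2/3}]$. A *hub* is a vertex of degree at least $n-n/\ell$. Let $H$ be the set of hubs, and call its connected components *clusters*. A finite cluster has a pattern, with potentials $a_u=d_u+1-n$.

Let $B_r(x)$ be the ball of radius $r$ around $x$, and put $V(x)=|B_3(x)|$. Counting edges gives
$$\sum_{y\sim x}d_y\le V(x),\qquad |H\cap B_2(x)|\le4V(x)/n. \tag{C2}$$
A cluster is *regular* if it is finite and $V\le n\ell^3$ at each of its vertices. All exponential moments of $V(o)$ are finite, so
$$\mathcal E:=\mathbb E[V(o);V(o)>n\ell^3]\le Ce^{-n\ell^3}.$$

For $1\le j\le\ell+1$, eq. (C1) and Cayley's formula give
$$\mathbb P(o\text{ is in a cluster of size}\ge j)\le\frac{j^{j-2}c^{j-1}}{(j-1)!}\Big(\sum_{i\ge n-n/\ell-j}p_i\Big)^j\le e^{-jn(\ell-C)}. \tag{C3}$$
Mass transport gives
$$\mathbb P(o\text{ is in an irregular cluster of size}\le j)\le j\,\mathcal E. \tag{C4}$$

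**Lemma 6.** *Let $\Lambda$ be a self-adjoint operator on a Hilbert space, with spectrum in $W_n$. Let $\psi$ map the vertices to this space, with $(L\psi)(x)=\Lambda\psi(x)$ for all $x$. Then*
$$\|\psi(x)\|\le\frac{2\ell}n\sum_{y\sim x}\|\psi(y)\|\qquad(x\notin H). \tag{C5}$$
*If $u$ lies in a regular cluster with pattern $M$, then $R(u):=(M\psi)(u)+(n-\Lambda)\psi(u)$ satisfies*
$$\|R(u)\|^2\le\frac{C\ell^8}{n^2}\sum_{y\in B_2(u)}w(y)\|\psi(y)\|^2, \tag{C6}$$
*where $w=1$ on $H$ and $w=n$ elsewhere.*

*Proof.* For $x\notin H$ we have $\Lambda-d_x\ge n/(2\ell)$, which gives (C5).

Let $x$ range over the neighbours of $u$ outside $H$. The equation at $u$ gives $R(u)=\psi(u)+\sum_x\psi(x)$. Adding the equations at $u$ and at these neighbours, we find
$$\Lambda R(u)=\sum_{v\sim u,\ v\in H}\big(\psi(u)-\psi(v)\big)+\sum_x\ \sum_{y\sim x,\ y\ne u}\big(\psi(x)-\psi(y)\big).$$
Bound each $\psi(x)$ by (C5), and use (C2) and $d_x\le n$. This yields
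$$\|\Lambda R(u)\|\le C\ell^4\|\psi(u)\|+3\ell\sum_{y\in B_2(u)}\|\psi(y)\|.$$
Since $\Lambda\ge n/2$ and $\sum_{y\in B_2(u)}1/w(y)\le5\ell^3$, Cauchy–Schwarz gives (C6). ∎

**Lemma 7.** *Let $J\subset W_n$ be a Borel set and $0\le k\le\ell$. Let $\mathcal R$ be the event that $o$ lies in a regular cluster with at most $k$ vertices whose pattern satisfies $\operatorname{dist}(\operatorname{spec}M,J-n)<\ell^9/n$. Then*
$$\mathbb E[\mu_o(J);\mathcal R^c]\le\ell^{-1}\mu(J)+e^{-(k+1)n(\ell-C)}.$$

*Proof.* Apply Lemma 6 to $\psi(x)=1_J(L)e_x$, with $\Lambda$ the restriction of $L$ to the range of $1_J(L)$. Then $\|\psi(x)\|^2=\mu_x(J)\le1$.

By (C5), Cauchy–Schwarz, mass transport and (C2),
$$\mathbb E[\mu_o(J);o\notin H]\le\frac{4\ell^2}{n^2}\,\mathbb E[\mu_o(J)V(o)]\le\frac{4\ell^2}{n^2}\big(n\ell^3\mu(J)+\mathcal E\big).$$
In particular, $\mathbb E[w(o)\mu_o(J)]\le5\ell^5\mu(J)+\mathcal E$.

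Next consider a regular cluster with $\operatorname{dist}(\operatorname{spec}M,J-n)\ge\ell^9/n$. Diagonalizing $M$ gives
$$\sum_u\mu_u(J)\le n^2\ell^{-18}\sum_u\|R(u)\|^2,$$
where both sums run over the cluster. Apply mass transport within the cluster, then (C6), then mass transport again. The contribution of these clusters to $\mathbb E\mu_o(J)$ is at most
$$C\ell^{-10}\,\mathbb E\big[w(o)\mu_o(J)\,|H\cap B_2(o)|\big]\le C\ell^{-2}\mu(J)+\mathcal E .$$

On the rest of $\mathcal R^c$, the cluster of $o$ has more than $k$ vertices or is irregular. These events are bounded by (C3) and (C4). ∎

### 2. Proof of Theorem 1

Take $J=n+I$, with $k$ as in the theorem. By Lemma 2, for large $n$ the event $\mathcal R$ says that $o$ lies in a regular cluster with pattern in $\mathcal M$. We claim that, uniformly over such clusters,
$$\mu_u(J)=f_M(u)^2+o(1). \tag{C7}$$

To see this, apply Lemma 6 to $\psi(x)=1_{W_n}(L)e_x$. The measure $\mu_y$ lives on $[0,\infty)$ and has mean $d_y$, so $\mu_y(W_n)\le2d_y/n$. Hence $\|R(u)\|^2\le C\ell^{11}/n$. For any eigenpair $(t,f)$ of $M$, with $f$ normalized and extended by zero,
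$$(n+t-L)1_{W_n}(L)f=\sum_uf(u)R(u)=o(1).$$
Moreover $\|(L-n)e_u\|^2=(d_u-n)^2+d_u=O(n)$, so $1_{W_n}(L)f=f+o(1)$. As $t\notin\partial I$, it follows that $1_J(L)f=1_I(t)f+o(1)$. Expanding $e_u$ in the eigenvectors of $M$ proves (C7).

Now embed $M\in\mathcal M$ with degrees $d_u=n-1+a_u$. With probability $1-o(1)$ no other hub is adjacent to the image. The mean of $V(u)$ is $O(n)$, so with probability $1-o(1)$ the image is a regular cluster. Each cluster has $k!$ labellings. Thus (C1) and (C7) give, for $s=1,2$,
$$\mathbb E[\mu_o(J)^s;\mathcal R]=\frac{c^{k-1}}{k!}\sum_{M\in\mathcal M}\big(\|f_M\|_{2s}^{2s}+o(1)\big)\prod_up_{n-1+a_u-h_u}.$$

We have $p_{n+j}\sim p_n(c/n)^j$ for fixed $j$, and $\sum_uh_u=2k-2$. The product is therefore asymptotic to $p_n^k(c/n)^{\operatorname{tr}M-3k+2}$, and the patterns of least trace dominate. By Lemma 7, the contribution of $\mathcal R^c$ is negligible for $s=1$, and hence for $s=2$. ∎

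## Appendix D: A lower bound on the density of states

Here $c>1$ and $\lambda=n+\theta$. Put
$$\phi(y)=1+\frac1{\lambda-1-y},\qquad x_0=\phi(0)=\frac\lambda{\lambda-1}.$$
We use a few infinite branches at the root to produce a density on a very short interval. Finite branches then move this interval onto $\lambda$.

### 1. A real cavity equation

We represent complex cavity fields by Cauchy laws, a classical device (see, e.g., [17]). For $\operatorname{Im}\omega>0$, let $\operatorname{Cau}(\omega)$ be the law of $\operatorname{Re}\omega+\xi\operatorname{Im}\omega$, where $\xi$ is standard Cauchy. Convolution adds the parameters, and $\phi$ maps $\operatorname{Cau}(\omega)$ to $\operatorname{Cau}(\phi(\omega))$.

Let $\mathsf Y$ be a real random variable with law $\mathbb E\operatorname{Cau}(Y+i\epsilon)$. By (3), $\phi(\mathsf Y)$ has law $\sigma:=\mathbb E\operatorname{Cau}(X)$, and
$$\operatorname{Law}(\mathsf Y)=\operatorname{Cau}(i\epsilon)*\sum_jp_j\,\sigma^{*j}. \tag{D1}$$
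This law has a continuous density, whose value at $\lambda$ is $\pi^{-1}\mathbb E\operatorname{Im}G(z)$.

**Lemma 8.** *For almost every $\theta$, $\liminf_{\epsilon\to0}\sigma([0,2])\to1$ as $n\to\infty$.*

*Proof.* The restriction of $\mu_o$ to $[0,n/2]$ contributes at most $2/n$ to $|G|$. Call the rest $G^>$.

We use the weak-type inequality [18]: the boundary value of the Stieltjes transform of a finite measure $\alpha$ exceeds $s$ in modulus on a set of Lebesgue measure at most $C\|\alpha\|/s$. Since $\mu$ has a finite third moment, it gives
$$\int_0^1\mathbb E\,|G^>(n+\theta-i0)|^{1/2}\,d\theta\le C\mu\big((n/2,\infty)\big)^{1/2}\le Cn^{-3/2}.$$
This is summable in $n$. So for almost every $\theta$, the boundary values $G(n+\theta-i0)$ exist almost surely and tend to zero in probability. Now use $X=1/(1-G)$. ∎

### 2. Smoothing by infinite branches

**Lemma 9.** *There is $q=q(c)>0$ with the following property. Suppose that $n$ is large, $\epsilon\le q$ and $\sigma([0,2])\ge1-q$. Then there are a probability measure $\sigma_*\le\sigma/q$, an integer $m\le C\ell$ and a point $y_0=mx_0+O(m/n^2)$ such that $\sigma_*^{*m}$ has density at least $\frac12$ on $|y-y_0|\le e^{-C\ell^2}$.*

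*Proof.* *Step 1: a bounded component.* By (D1) and Kolmogorov's extension theorem, we can decorate the Poisson tree with variables that satisfy
$$\mathsf Y_v=\epsilon\xi_v+\sum_{x\text{ child of }v}\phi(\mathsf Y_x).$$
The decorated subtrees of the children of $v$ are independent copies of the whole. They are also independent of $\xi_v$ and of the number of children.

Fix an integer $\Delta\ge2$. Call $v$ *tame* if it has at most $\Delta$ children, $|\epsilon\xi_v|\le1$, and $\phi(\mathsf Y_x)\in[0,2]$ for each child $x$. Then $|\mathsf Y_v|\le b:=2\Delta+1$, so for large $n$ we also have $\phi(\mathsf Y_v)\in[0,2]$. Call $v$ *persistent* if it starts an infinite descending path of tame vertices.

Let $r_j$ be the probability that the root starts a descending path of $j+1$ tame vertices. With $u=\sigma([0,2])$,
$$r_{j+1}=\mathbb P(|\epsilon\xi|\le1)\sum_{i\le\Delta}p_i\big[u^i-(u-r_j)^i\big].$$
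This map is increasing in $r_j$. As $\Delta\to\infty$, $u\to1$ and $\epsilon\to0$, it tends to $r\mapsto1-e^{-cr}$, while $r_0\to1$.

Since $c>1$, there is $q_0\in(0,1)$ with $1-e^{-cq_0}>q_0$. Fix $\Delta$ large and $q\le q_0$ small. Then $r_j\ge q_0$ for all $j$, so the root is persistent with probability at least $q_0$.

Let $\mathsf Y^*$ be $\mathsf Y_o$ conditioned on persistence, and let $\sigma_*$ be the law of $\phi(\mathsf Y^*)$. A vertex is persistent exactly when it is tame and has a persistent child. A persistent child automatically meets the constraint that tameness puts on it. Therefore
$$\mathsf Y^*\overset d=U+\sum_{i=1}^K\phi(\mathsf Y_i^*),\qquad1\le K\le\Delta,\quad|U|+2K\le b, \tag{D2}$$
where the $\mathsf Y_i^*$ are independent copies of $\mathsf Y^*$, independent of $(U,K)$.

For $i=1,2$, consider the event that the root has exactly $i$ children, all persistent, and $|\epsilon\xi_o|\le0.1$. Each of these events has probability at least some $q_1(c)>0$, and on it $|\mathsf Y_o-i|\le0.2$. Thus $\mathbb P(K\ge2)\ge q_1$. Also, two independent copies of $\mathsf Y^*$ differ by at least $\frac12$ with probability at least $q_1^2$.

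*Step 2: Fourier decay.* On $[-b,b]$ we have $g_-\le\phi'\le g_+$, where $g_\pm=(\lambda-1\mp b)^{-2}$, and $|(\log\phi')'|\le1$. Given $|t|\ge\lambda^{10}$, let $r$ be the least integer with $|t|bg_+^{r+1}\le1$, and put $j=\lfloor r/2\rfloor$.

Iterate (D2) to depth $r$, and let $Z\le\Delta^j$ be the number of vertices at depth $j$. Jensen's inequality, applied one generation at a time, gives
$$\mathbb E[1/Z]\le(\mathbb E[1/K])^j\le(1-q_1/2)^j .$$

Below each vertex $v$ at depth $j$, select the leftmost descendant at depth $r$. Generate its variable by choosing between two independent copies of $\mathsf Y^*$ with a fair sign $s_v$. Condition on everything except these signs. The variable at $v$ then has the form $y_v+s_v\eta_v$, with
$$|\eta_v|\le\eta:=bg_+^{r-j}.$$
If the two copies differ by at least $\frac12$, then also $|\eta_v|\ge g_-^{r-j}/4$.

The output $\phi(\mathsf Y_o^*)$ is a function $\Phi$ of the variables at depth $j$. Each $\partial_v\Phi$ is a product of $j+1$ values of $\phi'$. Changing all inputs by at most $\eta$ changes every intermediate variable by at most $\eta$, because $\Delta g_+\le1$. It therefore changes $\partial_v\Phi$ by at most $(j+1)\eta g_+^{j+1}$. Linearizing at $(y_v)$, we obtain
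$$\Big|t\Phi-\text{const}-\sum_vs_v\omega_v\Big|\le Z(j+1)\eta\le2^{-r},\qquad \omega_v=t\eta_v\,\partial_v\Phi(y).$$

Here $|\omega_v|\le1$. When the two copies differ by at least $\frac12$, the minimality of $r$ gives
$$|\omega_v|\ge\omega_0:=\frac{g_+}{4b}\Big(\frac{g_-}{g_+}\Big)^{r+1}.$$
Average over the signs, using $\cos x\le1-x^2/3$ for $|x|\le1$, and then over the copies. This gives
$$|\hat\sigma_*(t)|\le2^{-r}+\mathbb E\big(1-q_1^2\omega_0^2/3\big)^Z\le2^{-r}+\frac{3\,\mathbb E[1/Z]}{q_1^2\omega_0^2}\le C\lambda^4e^{-ar}$$
for some $a=a(c)>0$, since $g_-/g_+=1-O(1/n)$. As $\lambda^{2(r+1)}\ge|t|$, we conclude that
$$|\hat\sigma_*(t)|\le C\lambda^4|t|^{-a/(2\log\lambda)}.$$
After increasing $C$, this holds for all $|t|\ge1$.

*Step 3: the density.* Take $m=\lceil6a^{-1}\log\lambda\rceil$. Then $|\hat\sigma_*(t)|^m\le e^{C\ell^2}|t|^{-3}$ for $|t|\ge1$, so $\sigma_*^{*m}$ has a density with Lipschitz constant at most $e^{C\ell^2}$. Its support lies within $O(m/n^2)$ of $mx_0$. The density therefore exceeds $1$ at some point $y_0$ there, and the lemma follows. ∎

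### 3. Tuning by finite branches

For a finite ordered forest $\mathcal F$ of ordered rooted trees, let $X_{\mathcal F}(z)$ be the sum of the values of its trees. This is a rational function of $z$. At $z=\lambda$, a single vertex has value $x_0$, and the star $S_d$ with $d$ leaves has value $\phi(dx_0)$.

If $\mathcal F$ has $j$ trees and each vertex $x$ has $K_x$ children, define its weight by
$$\operatorname{wt}_m(\mathcal F)=p_{j+m}\prod_{x\in\mathcal F}p_{K_x}.$$

Put
$$k_n=\min\{k:\delta_k(\theta)\le\ell^9/n\},\qquad k_n'=\begin{cases}k_n&\text{if }\delta_{k_n}\le1/(n\ell),\\ k_n+1&\text{otherwise.}\end{cases}$$
If $\beta(\theta)<\infty$, then $k_n=\log_2\ell+O(1)$ by (5).

**Lemma 10.** *Fix $\theta\in(0,1)$ with $\beta(\theta)<\infty$. For large $n$, all $m\le\ell^2$ and all $y_0$ with $|y_0-mx_0|\le n^{-3/2}$, there is a forest $\mathcal F$ with at most $n^2$ vertices such that*
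$$|X_{\mathcal F}(\lambda)+y_0-\lambda|\le e^{-\ell^3},\qquad\operatorname{wt}_m(\mathcal F)\ge e^{-(k_n'+o(1))n\ell}.$$
*The $o(1)$ is uniform in $m$ and $y_0$.*

*Proof.* *Step 1: the best pattern.* Write $k=k_n$ and $\gamma=\delta_{k-1}$. By the definition of $k$ and by (5), $\ell^9/n<\gamma\le n^{-1/3}$. Together with Lemma 3, this gives $\max(\delta_k,1/n)\le\gamma\ell^{-9}$.

Take a pattern $M$ on $k$ vertices with an eigenvalue $t$ at distance $\delta_k$ from $\theta$, and let $f$ be its unit eigenvector. The set $\Sigma_{k-1}$ misses $(\theta-\gamma,\theta+\gamma)$. So $M$ is a tree, and by interlacing its other eigenvalues are at distance at least $\gamma$ from $\theta$. The Schur complement of $M-t$ at a vertex $u$ vanishes, which gives $|a_u-t|\le2k/\gamma$. Hence $|a_u|\le n/\ell$.

Let $h_u$ be the degrees of this tree, and let $L_M$ be its Laplacian, so that $0\le L_M\le k$. Attach $n-1+a_u-h_u$ leaves to each $u$. Eliminating these leaves from $\lambda-L$ gives exactly the matrix
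$$x_0(\theta-M'),\qquad M'=M-L_M/\lambda .$$

Choose $v$ with $f_v^2\ge1/k$, and let $\mathcal F$ be the forest of subtrees hanging from $v$. Its value at $\lambda$ is finite, because $\theta-M'$ with $v$ removed is invertible. By (3), the *deficit* $s=\lambda-X_{\mathcal F}(\lambda)$ satisfies $x_0/s=(\theta-M')^{-1}_{vv}$, with $s=0$ if $\theta-M'$ is singular.

The matrix $M'$ has one eigenvalue $t'$ within $k/n$ of $t$, and its other eigenvalues are at distance at least $\gamma/2$ from $\theta$. The unit eigenvector of $t'$ is $f+O(k\ell^{-9})$. Therefore
$$\lambda(t-t')=\langle f,L_Mf\rangle+O(k^2\ell^{-9}),\qquad s=(1+o(1))\,\frac{\theta-t'}{f_v^2}. \tag{D3}$$
In particular, $|s|\le\ell^{10}/n$.

*Step 2: a small positive deficit.* We arrange that
$$1/(n\ell)\le s\le\sqrt\ell/n. \tag{D4}$$
The eigenvalue equation gives $(L_Mf)_u=(h_u-a_u+t)f_u$. Hence
$$k\ge\langle f,L_Mf\rangle\ge\|L_Mf\|^2/k\ge\operatorname{dist}(t,\mathbb Z)^2/k .$$
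If $\delta_k\le1/(n\ell)$, this and (D3) imply (D4), since $k=O(\log\ell)$.

If (D4) fails, then $k_n'=k+1$, and we may use one more hub. Put $s'=s-\sqrt\ell/(2n)$, so that $\sqrt\ell/(3n)\le|s'|\le2\ell^{10}/n$. Choose $d$ with $|\lambda-1-dx_0-1/s'|\le1$, so that $d=(1+o(1))n$. Replace one single-vertex tree of $\mathcal F$ by $S_d$. This raises the value by $s'+O(1/n)$, and (D4) now holds.

*Step 3: switches at all small scales.* Consider the scales $\delta=2^{-i}n^{-2}$ with $0\le i\le2\ell^3$. Let $r\ge0$ be the least integer with $\delta\lambda^{4+2r}\ge1$, and put $d=\lfloor(\delta\lambda^{4+2r})^{1/3}\rfloor$. Then $r=O(\ell^2)$ and $1\le d\le2n^{2/3}$.

The values of the forests
$$\{S_{3d},S_d,S_d,S_d\}\quad\text{and}\quad\{S_{2d},S_{2d},S_{2d},S_0\}$$
differ by a third difference of $\phi$, which equals $(6+o(1))d^3\lambda^{-4}$. If $r\ge1$, hang each forest from the end of a path of $r$ new vertices. This applies $\phi$ a further $r$ times, and multiplies the difference by $(1+o(1))\lambda^{-2r}$.

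Call the resulting forests $\mathcal F_\delta^+$ and $\mathcal F_\delta^-$. The value of the first exceeds that of the second by an amount in $[\delta/2,7\delta]$. Each of their trees has value $x_0+O(n^{-4/3})$.

*Step 4: tuning.* Remove $m$ single-vertex trees from $\mathcal F$, and from now on let the deficit be $\lambda-y_0-X_{\mathcal F}(\lambda)$. Replace $O(\ell^3)$ further single-vertex trees, one for one, by the trees of 28 copies of each $\mathcal F_\delta^-$. These operations change the deficit by $O(\ell^3n^{-4/3})$, so by (D4) it lies in $(0,2\sqrt\ell/n]$.

Next take $\lfloor n/2\rfloor$ of the remaining single-vertex trees, and give them children one at a time, in rotation. Each child lowers the deficit by $(1+o(1))n^{-2}$. After at most $3n\sqrt\ell$ additions, the deficit lies in $[0,2n^{-2}]$.

Finally, go through the scales in decreasing order. At scale $\delta$, switch copies of $\mathcal F_\delta^-$ to $\mathcal F_\delta^+$ for as long as the deficit stays nonnegative. A deficit of at most $14\delta$ becomes at most $7\delta$. After the last scale it is at most $e^{-\ell^3}$.

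*Step 5: the weight.* Each of the $k$ pattern vertices contributes a factor $e^{-n\ell+O(n)}$. For $v$, this is the factor $p_{j+m}$. The extra hub, if present, contributes $e^{-(1+o(1))n\ell}$.

There are $O(n\sqrt\ell)$ other vertices. Of these, $O(\ell^3)$ have $O(n^{2/3})$ children, and the rest have $O(\sqrt\ell)$ children. Since $-\log p_i\le c+i\log i$, together they contribute at least $\exp[-O(n\sqrt\ell\log\ell)]$. All the errors in the exponent are $o(n\ell)$. ∎

**Lemma 11.** *For almost every $\theta$, $\rho(n+\theta)\ge e^{-(k_n'+o(1))n\ell}$.*

*Proof.* Fix a large $n$ and let $\epsilon$ be small. Lemmas 8 and 9 provide $\sigma_*$, $m$ and $y_0$, and Lemma 10 then provides $\mathcal F$.

For each finite ordered tree $T$ we have $\sigma\ge\big(\prod_{x\in T}p_{K_x}\big)\operatorname{Cau}(X_T(z))$. So (D1) gives
$$\operatorname{Law}(\mathsf Y)\ge q^m\operatorname{wt}_m(\mathcal F)\ \operatorname{Cau}\big(i\epsilon+X_{\mathcal F}(z)\big)*\sigma_*^{*m}.$$

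The forest may depend on $\epsilon$, but it ranges over a finite set. For small $\epsilon$, the Cauchy factor therefore has at least half of its mass within $2e^{-\ell^3}$ of $\lambda-y_0$. Both sides have continuous densities, and evaluating them at $\lambda$ gives
$$\pi^{-1}\mathbb E\operatorname{Im}G(z)\ge\tfrac14\,q^m\operatorname{wt}_m(\mathcal F).$$
Insert the bound of Lemma 10 and let $\epsilon\to0$. ∎

## Appendix E: Proofs of Theorems 2 and 3

### 1. The density of states

For $1\le k\le\ell$, let $J_k=n+\{\theta\in[0,1]:k_n(\theta)=k\}$. Apply Lemma 7 to $J_k$, with $k-1$ in place of $k$. The event $\mathcal R$ is empty, so
$$\mu(J_k)\le2e^{-kn(\ell-C)}.$$
By Markov's inequality, $\rho$ exceeds $n^2e^{-kn(\ell-C)}$ only on a subset of $J_k$ of measure at most $2n^{-2}$. These measures are summable over $k\le\ell$ and $n$, so the Borel–Cantelli lemma applies.

For almost every $\theta$ we have $k_n=O(\log\ell)$. Combining the bound above with Lemma 11, we obtain
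$$k_n-o(1)\le-\frac{\log\rho(n+\theta)}{n\ell}\le k_n'+o(1). \tag{E1}$$

By (5), $\log(1/\delta_j)=2^{j-\tau_n+o(1)}\ell$ as $j\to\infty$. For large $n$ it follows that $\delta_j>\ell^9/n$ when $j\le\tau_n-\eta$, and $\delta_j\le1/(n\ell)$ when $j\ge\tau_n+\eta$. Thus
$$\lceil\tau_n-\eta\rceil\le k_n\le k_n'\le\lceil\tau_n+\eta\rceil ,$$
and (E1) proves Theorem 2. ∎

### 2. The inverse participation ratio

Since $\beta\ge\beta_0$, Theorem 2 gives an absolute constant $B$ such that, for almost every $\theta$ and all large $n$,
$$\rho(n+\theta)\ge\exp\big[-(\log_2\ell+B-1)\,n\ell\big]. \tag{E2}$$

Fix $D$, and take $\zeta$ from Lemma 5 with $b=2^{-B}/3$. The measure $\mu_o$ has at most one atom of mass greater than $1-\zeta$. Let $\alpha(J)$ be the probability that such an atom exists and lies in $J$. Then $\alpha$ is a measure, and
$$\nu\le(1-\zeta)\mu+\alpha. \tag{E3}$$

Suppose that this atom lies at $n+\theta$ with $\theta\in\Theta_D$. Then there is a unit eigenvector $\psi$ with this eigenvalue and $\psi(o)^2>1-\zeta$. The measure $\mu_o$ has mean and variance $d_o$, so $(n+\theta-d_o)^2\le2d_o$, and $o$ is a hub.

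If the cluster of $o$ were regular with $k\le\log_2\ell+B$ vertices, then (C6) would give, for large $n$,
$$\big\|(M-\theta)\psi|_{\text{cluster}}\big\|\le n^{-1/3}\le\min\big(\zeta,e^{-b2^k}\big).$$
This contradicts Lemma 5. The cluster is therefore larger or irregular, and (C3) and (C4) yield
$$\alpha(n+\Theta_D)\le2\exp\big[-(\log_2\ell+B)\,n(\ell-C)\big].$$

By Markov's inequality and Borel–Cantelli, for almost every $\theta\in\Theta_D$ the density $\alpha'(n+\theta)$ is eventually at most $n^2$ times this bound. Comparison with (E2) gives $\alpha'(n+\theta)/\rho(n+\theta)\to0$.

Lemma 1 and (E3) now give $\limsup_nP(n+\theta)\le1-\zeta$ for almost every $\theta\in\Theta_D$. Letting $D$ run through the positive integers proves Theorem 3. ∎
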